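# The Optimal Learning Curve for Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can training data improve on a worst-case algorithm for online convex optimization with switching costs? With $m$-strongly convex hitting costs and squared switching costs, the optimal competitive ratio is $1+\kappa$, where $\kappa(1+\kappa)=1/m$. We give the agent $n$ training episodes of a process driven by independent innovations with unknown laws. At test time, each step is adversarial with probability $\eta$. We prove that the best achievable ratio to the average cost of the optimal online policy is

$$1+\Theta\Big(\min\Big\{\kappa,\ \frac{\kappa}{n+1}+\frac{\eta}{m}\Big\}\Big)$$

for all $m$, $n$ and $\eta$. The constants are absolute. The result holds in every dimension and for every horizon, with no boundedness, Lipschitz or smoothness assumption. The upper bound is attained by the expert calibrator of Li, Yang and Ren, with explicit weights and a new prediction target. We also prove that calibration matters even without distribution shift: exact minimization of the uncalibrated empirical cost can be worse by a factor of $\Omega(n)$.

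## 1 Introduction

In online optimization with switching costs, an agent repeatedly observes a convex hitting cost, chooses an action, and pays both that cost and a penalty for moving. For strongly convex hitting costs and squared movement, the worst case is settled. Regularized online balanced descent (R-OBD) has competitive ratio $1+\kappa$, which is optimal [2]. Here $\kappa\approx m^{-1/2}$ for small $m$, so the ratio is large when switching is expensive.

In applications, the agent also has historical data. Li, Yang and Ren [1] asked how to learn from such data. Their method, EC-L2O, passes a machine learning (ML) prediction through an expert calibrator and trains the predictor with the calibrator in place. Their experiments suggest that calibration can even lower the average cost.

Their average cost bound [1, Theorem 5.1] compares the trained network with the best network of the same architecture. It contains an uncontrolled training error, a sampling term of order $n^{-1/2}$ and a distribution discrepancy, with unspecified constants. Three questions are left open:

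- How many episodes are needed to approach the best of *all* online policies?
- How much distribution shift can be tolerated?
- How far should the learned model be trusted?

We answer these questions up to absolute constants when contexts are generated by a known rule from independent innovations with unknown laws. Our algorithm is EC-DP (Expert-Calibrated Dynamic Programming). It has one hyperparameter, the trust parameter $\theta$ of [1]. Its average cost is within a factor $1+O(\kappa(1-\theta))$ of the optimal online policy whenever

$$1-\theta\ \ge\ \frac1{n+1}+64(1+\kappa)\eta .$$

A matching lower bound holds for every learner, already in one dimension. Thus $n$ episodes divide the excess ratio $\kappa$ by $\Theta(n+1)$, whatever the dimension or horizon. Once the shift rate reaches order $1/(1+\kappa)$, even unlimited data improves the excess by only a constant factor.

The main difficulty is that one training sample influences every earlier action, through an exponentially large tree of possible futures. Moreover, a single rare context may carry almost all of the expected cost. We bound the influence of a sample by the movement that the policy plans to make on it. A weighted energy estimate then charges all planned movement to costs on the testing episode.

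## 2 Problem Formulation

The agent starts at a fixed $x_0\in\mathbb R^d$. At step $t=1,\dots,T$, it observes a context $y_t$ and chooses $x_t\in\mathbb R^d$. Its total cost is

$$\sum_{t=1}^T f(x_t,y_t)+c(x_t,x_{t-1}),\qquad c(x,x')=\tfrac12\|x-x'\|^2 .$$

**Assumptions.** Each $f(\cdot,y):\mathbb R^d\to[0,\infty]$ is closed, proper and $m$-strongly convex. Infinite values encode convex constraints. All maps are measurable. We put

$$\kappa=\tfrac12\big(\sqrt{1+4/m}-1\big),\qquad\text{so that}\qquad m\kappa(1+\kappa)=1. \tag{1}$$

The switching cost $(x-x')^\top Q(x-x')$ of [1] reduces to ours under $x\mapsto(2Q)^{1/2}x$. This replaces $m$ by $m/\beta$, where $\beta$ is the largest eigenvalue of $2Q$.

**Training data.** Nominal contexts follow $y_t=\Phi_t(y_{1:t-1},\xi_t)$. The maps $\Phi_t$ are known. The innovations $\xi_t\sim P_t$ are independent, and their laws are unknown and may differ across steps. The learner receives $n\ge0$ independent episodes $\xi^i_{1:T}$, $i=1,\dots,n$.

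One example is independent contexts, $y_t=\xi_t$. Another is a known nonlinear forecaster with unknown errors, $y_t=F_t(y_{1:t-1})+\xi_t$. In both, the innovations can be read from recorded contexts. Proposition 5.4 shows that some knowledge of the dependence is necessary.

**Testing.** The testing episode has fresh innovations $\xi^0_t\sim P_t$ and independent coins $I_t\sim\mathrm{Bernoulli}(\eta)$. Its contexts are

$$y_t=\begin{cases}\Phi_t(y_{1:t-1},\xi_t^0),& I_t=0,\\ \Psi_t(\xi^0_{1:t},I_{1:t}),& I_t=1,\end{cases}$$

where the maps $\Psi_t$ are arbitrary and unknown, but do not depend on the training data. This is a per-step form of Huber's contamination model [3]. The learner knows $f,\Phi,T,m$ and $\eta$. During testing it sees only the contexts.

**Performance metrics.**

**Definition 1 (Average cost).** $\mathrm{AVG}(\mathcal A)$ is the expected testing cost of a learner $\mathcal A$, averaged also over its training data. $\mathrm{AVG}^*$ is the least expected cost of an online policy that knows $P$ and $\Psi$ and observes $(\xi^0_{1:t},I_{1:t})$ at step $t$.

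**Definition 2 (Learning ratio).** $\mathrm{LR}(m,n,\eta)$ is the infimum of those $R$ for which some learner, possibly randomized, satisfies $\mathrm{AVG}(\mathcal A)\le R\cdot\mathrm{AVG}^*$ for all $d,T,x_0,f,\Phi,P,\Psi$.

When $\eta=1$, the testing episode can be any fixed sequence, and $\mathrm{AVG}^*$ is then its offline optimal cost. The model therefore contains competitive analysis as a special case.

## 3 A Simple ML-Based Optimizer

### 3.1 Learning a Standalone Optimizer

The most direct learner replaces each $P_t$ by the empirical law of $\xi_t^1,\dots,\xi_t^n$ and acts optimally for the resulting model. We call it the *standalone optimizer*. It is an idealized form of pure learning, with unlimited model capacity and no training error. Formally, it is the recursion (3) below with $\theta=w=1$.

### 3.2 Limitations

This learner can waste its data even when there is no shift.

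**Theorem 3.1.** *Let $n\ge1$, $\kappa\ge32n^3$ and $\eta=0$. There is an instance with independent contexts on which the standalone optimizer has average cost at least $\frac{\kappa}{144}\mathrm{AVG}^*$.*

The proof is in Appendix A. The optimizer moves slowly to a point that suits all $n$ training contexts, and must then jump when a new context arrives. Its ratio has the same order as the guarantee of R-OBD, which uses no data. Calibration will reduce the ratio to $O(\kappa/n)$.

## 4 EC-DP: Expert-Calibrated Dynamic Programming

### 4.1 Offline Training and Online Testing

Given a trust parameter $\theta\in[0,1]$, set

$$\varepsilon=\kappa(1-\theta),\qquad w=1+\varepsilon. \tag{2}$$

Starting from $V_T=0$, define

$$\begin{aligned}
g_t(z;y_{1:t})&=\min_x\Big\{w f(x,y_t)+V_t(x;y_{1:t})+\tfrac12\|x-z\|^2\Big\},\\
V_{t-1}(z;y_{1:t-1})&=\frac{\theta}{n}\sum_{i=1}^n g_t\big(z;\,y_{1:t-1},\Phi_t(y_{1:t-1},\xi_t^i)\big).
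\end{aligned}\tag{3}$$

If $\theta=0$, we take $V_t=0$. Let $\pi_t(z;y_{1:t})$ be the minimizer in the first line. During testing, EC-DP plays

$$x_t=\pi_t(x_{t-1};y_{1:t}).$$

Thus EC-DP discounts the future suggested by the data, and compensates by increasing the weight of the hitting cost. The weight in (2) is chosen so that

$$wm+\theta\,\frac{1/\kappa}{1+1/\kappa}=\frac1\kappa . \tag{4}$$

Consequently, far from the end of the episode, the guaranteed curvature of $wf+V_t$ approaches $1/\kappa$ at every level of trust.

### 4.2 Expert Calibrator

The calibrator MLA-ROBD of [1], with $\lambda_2=0$, maps a prediction $\tilde x_t$ to

$$\arg\min_x\ f(x,y_t)+\lambda_1c(x,x_{t-1})+\lambda_3c(x,\tilde x_t).$$

In EC-DP we have $\nabla V_t(x_t)=\theta(x_t-\tilde x_t)$, where $\tilde x_T=x_T$ and, for $t<T$,

$$\tilde x_t=\frac1n\sum_{i=1}^n\pi_{t+1}\big(x_t;\,y_{1:t},\Phi_{t+1}(y_{1:t},\xi^i_{t+1})\big).$$

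Comparing optimality conditions shows that EC-DP is MLA-ROBD with $\lambda_1=1/w$ and $\lambda_3/\lambda_1=\theta$.

The prediction target differs from that of [1]. There, predictions are measured against the current offline optimal action. Here, the prediction is *the calibrated policy's own next action*, averaged over the training innovations. At $\theta=0$ we recover an optimally tuned R-OBD, and at $\theta=1$ the standalone optimizer.

## 5 Performance Analysis

### 5.1 Average Cost

**Theorem 5.1.** *Suppose that $\theta=0$ or*

$$0<\theta\le\frac{n}{n+1}-64(1+\kappa)\eta. \tag{5}$$

*Then, on every instance,*

$$\mathrm{AVG}(\text{EC-DP})\le\big(1+2000\,\kappa(1-\theta)\big)\,\mathrm{AVG}^*.$$

The proof is in Appendix B. We have not optimized the constants.

Without shift, one can take $\theta=n/(n+1)$. This gives each training innovation weight $1/(n+1)$ and leaves out the weight of the unseen testing innovation. With shift, only an upper bound on $\eta$ is needed.

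For each training set, the expected excess cost is nonnegative. By Markov's inequality, with probability at least $1-\delta$ over the training set, the learned policy has average cost at most $(1+2000\varepsilon/\delta)\mathrm{AVG}^*$.

### 5.2 Optimality

**Theorem 5.2.** *For all $m>0$, $n\ge0$ and $\eta\in[0,1]$,*

$$\mathrm{LR}(m,n,\eta)\ \ge\ 1+\max\Big\{\frac{\kappa}{4(n+1)},\ \frac1{20}\min\Big\{\kappa,\frac\eta m\Big\}\Big\}.$$

*This holds already for $d=1$ and independent nominal contexts.*

The proof is in Appendix C. Taking the largest admissible $\theta$ in Theorem 5.1 and using (1) gives our main result.

**Corollary 5.3.** *With absolute constants,*

$$\mathrm{LR}(m,n,\eta)=1+\Theta\Big(\min\Big\{\kappa,\ \frac\kappa{n+1}+\frac\eta m\Big\}\Big).$$

In particular, without shift, the number of episodes needed for ratio $1+\epsilon$ is $\Theta(\kappa/\epsilon)$ whenever $\epsilon\le\kappa/8$.

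The next result, also proved in Appendix C, shows that the structural assumption cannot simply be dropped.

**Proposition 5.4.** *Suppose the learner only receives $n$ independent episodes from an arbitrary unknown law of $y_{1:T}$, and is tested on the same law. For every $n$, no learner guarantees a ratio below $1+\kappa$ to the optimal online policy.*

## 6 Case Study: Quadratic Tracking

After scaling, the demand response problem of [1] has $f(x,y)=\frac m2\|x-y\|^2$. With independent contexts and no constraints, $\nabla V_t(x)=b_tx-r_t$, where $b_T=0$, $r_T=0$ and

$$b_{t-1}=\frac{\theta(wm+b_t)}{1+wm+b_t},\qquad r_{t-1}=\frac{\theta(wm\bar y_t+r_t)}{1+wm+b_t}.$$

Here $\bar y_t$ is the mean training context at step $t$. The action is

$$x_t=\frac{x_{t-1}+wm\,y_t+r_t}{1+wm+b_t}.$$

Training takes $O(nTd)$ operations, and each action takes $O(d)$.

For general costs, (3) is a convex program on an $n$-ary tree, whose size can be exponential in $T$. Our theorems concern the amount of data needed. We make no claim of computational efficiency in general.

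## 7 Related Works

Goel et al. [2] determined the optimal competitive ratio. Lemma B.1 adapts their potential argument. Our lower bounds build on their instance, in which a long quiet period ends with a steep cost. The calibrator and its trust parameter are due to [1].

Rutten et al. [4] showed that, under squared switching costs, nontrivial consistency with advice precludes bounded robustness. Our guarantees hold in expectation, and we claim no worst-case ratio when $\theta>0$. Li et al. [5] and Zhang et al. [6] combine given algorithms while retaining guarantees against each. Bhuyan et al. [7] obtain near-optimal average cost for quadratic hitting costs whose minimizers form a martingale. These works do not determine how the achievable cost depends on the amount of training data.

In multistage stochastic programming, Shapiro [8] and Park and Hanasusanto [9] give additive sample complexity bounds that grow with the dimension and horizon. Their cost models are broader than ours, and [9] also learns a Markov kernel. Milz and Shapiro [10] prove central limit theorems for empirical dynamic programming. Zhang and Jaillet [11] give algorithms without explicit dimension dependence when the process can be sampled. To our knowledge, no earlier work gives a tight multiplicative guarantee for all sample sizes in our setting.

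Replace-one stability is a standard tool for single-stage learning [12, 13, 14], and it is known to give multiplicative bounds for smooth nonnegative losses [15]. Our analysis carries it through a dynamic program without a loss in the horizon. Jiang et al. [16] showed that discounting can regularize planning with an estimated model. Theorem 3.1 uses coordinates private to a training set, an idea from lower bounds for empirical risk minimization [13, 17].

## 8 Conclusion

We determined, up to absolute constants, how the optimal average cost ratio depends on curvature, training data and distribution shift. One family of expert-calibrated policies attains this ratio throughout, while uncalibrated empirical optimization does not. The exact constants, adaptation to an unknown shift rate, and efficient implementation for general costs are not settled here.

## References

[1] P. Li, J. Yang, S. Ren. Expert-calibrated learning for online optimization with switching costs. *POMACS* 6(2), 2022.

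[2] G. Goel, Y. Lin, H. Sun, A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. *NeurIPS*, 2019.

[3] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

[4] D. Rutten, N. Christianson, D. Mukherjee, A. Wierman. Smoothed online optimization with unreliable predictions. *POMACS* 7(1), 2023.

[5] P. Li, J. Yang, A. Wierman, S. Ren. Robust learning for smoothed online convex optimization with feedback delay. *NeurIPS*, 2023.

[6] L. Zhang, L. He, W. Jiang, S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370.

[7] N. Bhuyan, D. Mukherjee, A. Wierman. Best of both worlds guarantees for smoothed online quadratic optimization. *ICML*, 2024.

[8] A. Shapiro. On complexity of multistage stochastic programs. *Oper. Res. Lett.* 34, 2006.

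[9] H. Park, G. Hanasusanto. Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

[10] J. Milz, A. Shapiro. Central limit theorems for sample average approximations in stochastic optimal control. arXiv:2508.01942.

[11] J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

[12] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR* 11, 2010.

[14] H. Liu, J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664.

[15] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[16] N. Jiang, A. Kulesza, S. Singh, R. Lewis. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.

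[17] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[18] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

# Appendix

All lower bounds start at $x_0=0$. A *quiet* step has hitting cost $\frac m2\|x\|^2$. The least cost of reaching $z$ in $j$ quiet steps is $\frac{a_j}2\|z\|^2$, where $a_1=1+m$ and $a_{j+1}=m+a_j/(1+a_j)$. This sequence converges to its unique positive fixed point $1/\kappa$. In Appendices A and C, we fix $j$ so that $a:=a_j\le1.1/\kappa$.

## A Proof of Theorem 3.1

Let $M=(n+1)^2$. Take an orthonormal basis consisting of $e_0$, vectors $e_i$ for $i\in[M]$, and further vectors $e_S$ for the $n$-element subsets $S\subset[M]$. Put

$$\mathbf 1_S=\sum_{i\in S}e_i,\qquad p_S=e_0+\frac{\mathbf 1_S}{\sqrt n}+e_S,\qquad K_i=\operatorname{conv}\big(\{3e_0\}\cup\{p_S:i\in S\}\big).$$

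The instance has $j$ quiet steps and one final step. The final context $i$ is uniform on $[M]$, and its hitting cost is $\frac m2\|x\|^2$ restricted to $K_i$.

Completing the square shows that the least total cost with $x_j=(1+m)v$ is

$$\frac{1+m}{2}\Big(\lambda\|v\|^2+\operatorname{dist}(v,K_i)^2\Big),\qquad \lambda=(1+m)a+m\le\frac2\kappa .$$

Choosing $v=3e_0$ gives $\mathrm{AVG}^*\le9(1+m)\lambda/2$.

With probability at least $1/2$, the $n$ final training contexts and the final testing context are distinct. On this event, let $S$ be the set of training contexts. The standalone optimizer chooses the minimizer $\hat v$ of

$$\lambda\|v\|^2+\frac1n\sum_{i\in S}\operatorname{dist}(v,K_i)^2.$$

We show that $\hat v$ is close to $p_S$. For $i\in S$, define

$$\nu_i=-\frac{p_S}{n}+2\sqrt n\Big(\frac{\mathbf 1_S}{n}-e_i\Big).$$

Then $\sum_{i\in S}\nu_i=-p_S$ and $\|\nu_i\|^2=3/n^2+4(n-1)\le4n$. Also $\langle\nu_i,3e_0-p_S\rangle=0$. If $i\in S'$ and $k=|S\setminus S'|\ge1$, then

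$$\langle\nu_i,p_{S'}-p_S\rangle=\frac{1+k/n}{n}-\frac{2k}{n}\le0 .$$

Hence $\langle\nu_i,q-p_S\rangle\le0$ for all $q\in K_i$. With $d_i=\operatorname{dist}(\hat v,K_i)$, this gives $\langle\nu_i,\hat v-p_S\rangle\le2\sqrt n\,d_i$. Therefore

$$\|\hat v\|^2\ge\|p_S\|^2+\|\hat v-p_S\|^2-4\sqrt n\sum_{i\in S}d_i .$$

Comparing the objective values at $\hat v$ and $p_S$ yields

$$\lambda\|\hat v-p_S\|^2\le\sum_{i\in S}\Big(4\lambda\sqrt n\,d_i-\frac{d_i^2}n\Big)\le4\lambda^2n^3 .$$

Since $\kappa\ge32n^3$, we get $\|\hat v-p_S\|\le1/2$, so $\langle\hat v,e_S\rangle\ge1/2$.

For the testing context $i\notin S$, the set $K_i$ is orthogonal to $e_S$, so $\operatorname{dist}(\hat v,K_i)\ge1/2$. The average cost is thus at least $(1+m)/16$. Its ratio to $\mathrm{AVG}^*$ is at least $1/(72\lambda)\ge\kappa/144$. ∎

## B Proof of Theorem 5.1

### B.1 Preliminaries

We use the following standard facts about Moreau envelopes [18]. Let $h$ be closed, proper and $\alpha$-strongly convex. Let $g(z)=\min_x\{h(x)+\frac12\|x-z\|^2\}$, with minimizer $\pi(z)$. Then:

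- $g$ is finite and $\frac{\alpha}{1+\alpha}$-strongly convex;
- $\nabla g(z)=z-\pi(z)$, and this gradient is $1$-Lipschitz;
- $\pi$ is $\frac1{1+\alpha}$-Lipschitz.

In particular, each $V_t$ is nonnegative and convex, with a $1$-Lipschitz gradient.

We suppress context histories, and write $f_t=f(\cdot,y_t)$ and $\Delta x_t=x_t-x_{t-1}$. On every episode, the actions of EC-DP satisfy

$$w v_t+\Delta x_t+\nabla V_t(x_t)=0\quad\text{for some }v_t\in\partial f_t(x_t). \tag{6}$$

Assume $U:=\mathrm{AVG}^*<\infty$. Expected cost is a lower semicontinuous, $m$-strongly convex functional on the Hilbert space of square-integrable sequences adapted to $(\xi^0_{1:t},I_{1:t})$. It therefore has a minimizer $u$, which does not depend on the training data. Put $u_0=x_0$ and $\delta_t=x_t-u_t$, and define

$$H_x=\sum_t\mathbb E f_t(x_t),\qquad S_x=\tfrac12\sum_t\mathbb E\|\Delta x_t\|^2,\qquad L_x=wH_x+S_x .$$

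Define $H_u,S_u,L_u$ in the same way, so that $U=H_u+S_u$. The excess cost is $X=H_x+S_x-U$. We have

$$Y:=\frac m2\sum_t\mathbb E\|\delta_t\|^2\le\min\{X,\ 2(H_x+H_u)\}. \tag{7}$$

The first bound is strong convexity at the minimizer $u$, applied for each fixed training set. The second follows from

$$0\le f_t\big(\tfrac{x_t+u_t}2\big)\le\tfrac12\big(f_t(x_t)+f_t(u_t)\big)-\tfrac m8\|\delta_t\|^2.$$

**Spliced episodes.** Suppose $\theta>0$, so that $n\ge1$ and $\eta<1$. The episode *spliced at $s$* agrees with the testing episode through step $s$. At each $t>s$, its coin is $0$ and its innovation is $\xi_t^{J_t}$, where the indices $J_t$ are independent and uniform on $[n]$. We run both EC-DP and $u$ on this episode, and write $\mathbb E_s$ for the expectation over all randomness.

Its first $t$ steps have the law of the testing episode conditioned on $I_{s+1}=\dots=I_t=0$. Since $u$ does not use the training data, for $t>s$ we have

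$$\mathbb E_s f_t(u_t)\le\frac{\mathbb E f_t(u_t)}{(1-\eta)^{t-s}},\qquad \mathbb E_s\|\Delta u_t\|^2\le\frac{\mathbb E\|\Delta u_t\|^2}{(1-\eta)^{t-s}}. \tag{8}$$

**Integrability.** Using $u$ as a feasible continuation in (3), together with (8), shows that $V_t(u_t)$ is integrable on testing and spliced episodes. The bound

$$g_t(x_{t-1})\le wf_t(u_t)+V_t(u_t)+\tfrac12\|u_t-x_{t-1}\|^2$$

then shows inductively that $f_t(x_t)$, $V_t(x_t)$ and $\|x_t\|^2$ are integrable. Finally, $\|\nabla V_t\|^2\le2V_t$, so every term of (6) is square-integrable. All expectations below are therefore finite.

### B.2 A potential inequality

Let $W=\sum_{t=1}^T\mathbb E\langle\nabla V_t(x_t),\delta_t\rangle$.

**Lemma B.1.** *For every $p\ge1$,*

$$L_x-L_u+W\le\kappa\Big(pS_u+\frac2p(H_x+H_u)\Big).$$

*Proof.* By (6), strong convexity and $w\ge1$,

$$\begin{aligned}
wf_t(x_t)-wf_t(u_t)+\langle\nabla V_t(x_t),\delta_t\rangle
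&\le-\langle\Delta x_t,\delta_t\rangle-\tfrac m2\|\delta_t\|^2\\
&=-\tfrac12\|\Delta x_t\|^2-\tfrac{1+m}2\|\delta_t\|^2+\tfrac12\|\Delta u_t-\delta_{t-1}\|^2 .
\end{aligned}$$

Let $r=m(1+\kappa/p)$. By (1), $1/r\le p\kappa$. Apply

$$\|\Delta u_t-\delta_{t-1}\|^2\le(1+1/r)\|\Delta u_t\|^2+(1+r)\|\delta_{t-1}\|^2$$

and sum over $t$, using $\delta_0=0$. This gives $L_x-L_u+W\le p\kappa S_u+(\kappa/p)Y$. Now apply (7). ∎

If $\theta=0$, then $W=0$ and $w=1+\kappa$. Taking $p=2$ gives $X\le2\kappa U$, which proves the theorem in this case.

From now on we assume (5). It implies

$$\eta\le\frac1{64(1+\kappa)},\qquad\frac\eta m\le\frac\varepsilon{64},\qquad\theta_0:=\frac\theta{1-\eta}\le\frac n{n+1},\qquad\frac{\theta_0}{n}\le1-\theta. \tag{9}$$

### B.3 Planned movement

Define

$$\gamma=\frac\kappa{1+\kappa},\qquad\rho=\theta\gamma,\qquad A_{s,t}=\mathbb E_s\|\Delta x_t\|^2,\qquad B=\sum_{1\le s<t\le T}\rho^{t-s}A_{s,t}.$$

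Thus $A_{s,t}$ is the squared movement that EC-DP, standing at step $s$, plans to make at step $t$.

**Lemma B.2.** $B\le\frac52\kappa\big(46U+H_x/20\big)$.

*Proof.* Fix $s$, and put $z_t=\mathbb E_s\langle\nabla V_t(x_t),\delta_t\rangle$ for $t\ge s$. For $t>s$, differentiating (3) and averaging over $J_t$ gives

$$z_{t-1}=-\theta\,\mathbb E_s\langle\Delta x_t,\delta_{t-1}\rangle.$$

Equation (6) gives $z_t=-\mathbb E_s\langle wv_t+\Delta x_t,\delta_t\rangle$. Substitute $\delta_{t-1}=\delta_t-\Delta x_t+\Delta u_t$ and $1/\gamma=1+1/\kappa$. We obtain $z_{t-1}-\rho z_t=\rho\,\mathbb E_sZ_t$, where

$$Z_t=w\langle v_t,\delta_t\rangle+\frac1\gamma\langle\Delta x_t,\Delta x_t-\Delta u_t\rangle-\frac1\kappa\langle\Delta x_t,\delta_t\rangle .$$

Since $z_T=0$, it follows that $z_s=\sum_{t>s}\rho^{t-s}\mathbb E_sZ_t$.

We bound $Z_t$ using three inequalities:

$$\begin{aligned}
w\langle v_t,\delta_t\rangle&\ge-wf_t(u_t)+\tfrac m2\|\delta_t\|^2,\\
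\tfrac1\kappa\langle\Delta x_t,\delta_t\rangle&\le\tfrac m2\|\delta_t\|^2+\tfrac1{2\gamma}\|\Delta x_t\|^2,\\
\langle\Delta x_t,\Delta u_t\rangle&\le\tfrac1{10}\|\Delta x_t\|^2+\tfrac52\|\Delta u_t\|^2 .
\end{aligned}$$

The first uses strong convexity and $f_t\ge0$. The second uses $m\kappa^2=\gamma$. Together they give

$$\gamma Z_t\ge\tfrac25\|\Delta x_t\|^2-\gamma wf_t(u_t)-\tfrac52\|\Delta u_t\|^2 .$$

Since $1-\rho=w/(1+\kappa)$, the first bound in (9) gives

$$\sum_{k\ge1}\Big(\frac\rho{1-\eta}\Big)^k=\frac\rho{1-\rho-\eta}\le\frac{6\kappa}{5w}.$$

Summing over $s$ and applying (8), we get

$$\tfrac25B\le\gamma W+\tfrac65\gamma\kappa H_u+6\kappa S_u .$$

Lemma B.1 with $p=40$ gives $W\le(w+\frac\kappa{20})H_u+(1+40\kappa)S_u+\frac\kappa{20}H_x$. Since $w\le1+\kappa$, we conclude that

$$\tfrac25B\le\kappa\big(3H_u+46S_u+H_x/20\big).\qquad∎$$

### B.4 The influence of one sample

Set $\alpha_{-1}=0$. For $k\ge0$, define

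$$\alpha_k=wm+\frac{\theta\alpha_{k-1}}{1+\alpha_{k-1}},\qquad\Gamma_k=\prod_{l=0}^{k-1}\frac1{1+\alpha_l}.$$

For $k\ge1$, let $q_k=\theta^k\Gamma_{k-1}\Gamma_k$.

**Lemma B.3.** *We have $\sum_{k\ge1}q_k\le\kappa/w$ and $q_k\le2\rho^k$.*

*Proof.* By (4) and monotonicity of the recursion, $\alpha_k\le1/\kappa$. Moreover,

$$\alpha_k-\alpha_{k-1}=\frac{\theta(\alpha_{k-1}-\alpha_{k-2})}{(1+\alpha_{k-1})(1+\alpha_{k-2})},$$

so $\alpha_k-\alpha_{k-1}=wm\,q_k$. Summing gives

$$\sum_kq_k\le\frac{1/\kappa-wm}{wm}=\frac{1+\kappa}w-1\le\frac\kappa w.$$

For the second claim, let $D_k=1/\Gamma_k$ and $D_{-1}=1$. Then

$$D_{k+1}=(1+wm+\theta)D_k-\theta D_{k-1}.$$

By (4), the characteristic roots are $1/\gamma$ and $\rho$. Hence $D_k=\rho D_{k-1}+(1-\rho)\gamma^{-k}$. Since

$$\rho\gamma/2+1-\rho\ \ge\ \rho^2/2+1-\rho\ \ge\ 1/2,$$

induction gives $D_k\ge\gamma^{-k}/2$. Thus $q_k\le\theta^k\Gamma_k\le2\rho^k$. ∎

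For a fixed $t$ and $i=0,\dots,n$, let

$$g_t^i(z)=g_t\big(z;y_{1:t-1},\Phi_t(y_{1:t-1},\xi^i_t)\big),$$

where $y_{1:t-1}$ is the testing history. Define the generalization gap

$$\mathrm{Gap}=\theta\sum_{t=1}^T\mathbb E\big[g_t^0(x_{t-1})-g_t^1(x_{t-1})\big].$$

**Lemma B.4.** $\mathrm{Gap}\le(1-\theta)\sqrt{8\kappa S_xB/w}$.

*Proof.* Write $\|\cdot\|_{L^2}$ for the root mean square. Fix $t$, and let $x=x_{t-1}$. Consider two alternative positions at time $t-1$ on the same testing history:

- $x'$ is obtained by replacing the training sample $\xi_t^1$ with $\xi^0_t$.
- $x^-$ is obtained by deleting the term $i=1$ from $V_{t-1}$, keeping the coefficient $\theta/n$, and recomputing the earlier functions by (3).

Swapping $\xi_t^0$ and $\xi_t^1$ changes neither $y_{1:t-1}$ nor the function $g_t$. Hence $\mathbb Eg_t^1(x)=\mathbb Eg_t^0(x')$.

Conditioned on all variables other than these two samples, $x$ and $x'$ are independent and identically distributed, while $x^-$ is fixed. So $\|x-x'\|_{L^2}\le\sqrt2\|x-x^-\|_{L^2}$.

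Also, $\nabla g_t^0(x)$ is independent of $I_t$ and equals $-\Delta x_t$ when $I_t=0$. Convexity now gives

$$\mathbb E[g_t^0(x)-g_t^1(x)]\le\mathbb E\langle\nabla g_t^0(x),x-x'\rangle\le\frac{\sqrt2}{1-\eta}\|\Delta x_t\|_{L^2}\|x-x^-\|_{L^2}. \tag{10}$$

To bound $x-x^-$, mark the recomputed functions by a minus sign, and let $e_s=\nabla V_s-\nabla V_s^-$. Backward induction shows that $wf_s+V_s^-$ is $\alpha_{t-1-s}$-strongly convex for $s\le t-1$. The optimality conditions give $\pi_s(z)=\pi_s^-\big(z-e_s(\pi_s(z))\big)$. Therefore

$$\|\pi_s(z)-\pi_s^-(z')\|\le\frac{\|z-z'\|+\|e_s(\pi_s(z))\|}{1+\alpha_{t-1-s}}. \tag{11}$$

Applying (11) along the testing episode yields

$$\|x-x^-\|\le\sum_{k=1}^{t-1}\Gamma_k\|e_{t-k}(x_{t-k})\|. \tag{12}$$

Let a superscript $i$ indicate that the current context is generated from training sample $i$. Then $e_{t-1}(z)=\frac\theta n(z-\pi_t^1(z))$. For $s\le t-1$, (3) and (11) give

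$$\|e_{s-1}(z)\|\le\frac\theta{1+\alpha_{t-1-s}}\cdot\frac1n\sum_{i=1}^n\|e_s^i(\pi_s^i(z))\|.$$

Iterate this bound starting from $x_{t-k}$. It shows that $\|e_{t-k}(x_{t-k})\|$ is at most $\theta^k\Gamma_{k-1}/n$ times the average of $\|\Delta x_t\|$ over the episodes spliced at $t-k$ with $J_t=1$.

The training samples of step $t$ are exchangeable, and (3) is symmetric in them. So fixing $J_t=1$ does not change the law of this movement. By Jensen's inequality,

$$\|e_{t-k}(x_{t-k})\|_{L^2}\le\frac{\theta^k\Gamma_{k-1}}n\sqrt{A_{t-k,t}} .$$

Combining this with (10) and (12), and then using Cauchy–Schwarz and Lemma B.3, we get

$$\mathrm{Gap}\le\frac{\sqrt2\,\theta_0}n\sum_t\sum_{k=1}^{t-1}q_k\|\Delta x_t\|_{L^2}\sqrt{A_{t-k,t}}\le\frac{\sqrt2\,\theta_0}n\sqrt{\frac{2\kappa S_x}w}\,\sqrt{2B}.$$

The last bound in (9) completes the proof. ∎

### B.5 Completing the proof

Let

$$G_t=wf_t(x_t)+\tfrac12\|\Delta x_t\|^2+V_t(x_t)=g_t(x_{t-1}).$$

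Define $G_t^u$ by the middle expression with $u$ in place of $x$. Then $G_t^u\ge g_t(u_{t-1})$. Since $V_T=0$ and $u_0=x_0$,

$$L_x-L_u=\sum_t\mathbb E\big[G_t-V_{t-1}(x_{t-1})\big]-\sum_t\mathbb E\big[G^u_t-V_{t-1}(u_{t-1})\big]. \tag{13}$$

By symmetry of the training samples, $\mathbb EV_{t-1}(x_{t-1})=\theta\,\mathbb Eg_t^1(x_{t-1})$. By independence of the coin, $\theta\,\mathbb Eg_t^0(x_{t-1})=\theta_0\mathbb E[(1-I_t)G_t]$. Thus

$$\sum_t\mathbb EV_{t-1}(x_{t-1})=\theta_0\sum_t\mathbb E[(1-I_t)G_t]-\mathrm{Gap}.$$

The policy $u$ does not depend on the training data, so it has no such gap:

$$\mathbb EV_{t-1}(u_{t-1})=\theta\,\mathbb Eg_t^0(u_{t-1})\le\theta_0\mathbb E[(1-I_t)G_t^u].$$

Substituting into (13) gives

$$L_x-L_u\le(1-\theta_0)\sum_t\mathbb E[G_t-G_t^u]+\theta_0\sum_t\mathbb E[I_t(G_t-G_t^u)]+\mathrm{Gap}. \tag{14}$$

The three terms are the costs of discounting, of distribution shift, and of sampling. In bounding them we use

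$$\varepsilon S_x/w\le\varepsilon U+X, \tag{15}$$

which follows from $S_x\le U+X$, $X\ge0$ and $w=1+\varepsilon$.

**Discounting.** Convexity of $V_t$ gives $\sum_t\mathbb E[G_t-G_t^u]\le L_x-L_u+W$. Also $0\le1-\theta_0\le1-\theta$. By Lemma B.1 with $p=8$, the first term of (14) is at most

$$8\varepsilon S_u+\tfrac14\varepsilon(H_x+H_u).$$

**Distribution shift.** Convexity of $g_t$ gives

$$G_t-G_t^u\le g_t(x_{t-1})-g_t(u_{t-1})\le\|\Delta x_t\|\,\|\delta_{t-1}\|.$$

The coin $I_t$ is independent of $\delta_{t-1}$. By Cauchy–Schwarz and (9), the second term of (14) is at most

$$2\sqrt{\frac\eta mS_xY}\le\frac18\Big(\frac{\varepsilon S_x}w+wY\Big)\le\frac X4+\frac{\varepsilon U}8+\frac\varepsilon4(H_x+H_u).$$

The last step uses (15) and $wY=Y+\varepsilon Y\le X+2\varepsilon(H_x+H_u)$, which follows from (7).

**Sampling.** By Lemmas B.2 and B.4, and then (15),

$$\begin{aligned}
\mathrm{Gap}&\le\varepsilon\sqrt{20\,\frac{S_x}w\Big(46U+\frac{H_x}{20}\Big)}\\
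&\le\frac{\varepsilon S_x}{2w}+10\varepsilon\Big(46U+\frac{H_x}{20}\Big)\le\frac X2+460.5\,\varepsilon U+\frac{\varepsilon H_x}2 .
\end{aligned}$$

The left side of (14) equals $X+\varepsilon H_x-\varepsilon H_u$. When we add the three bounds, the terms in $H_x$ cancel, leaving

$$\frac X4\le\varepsilon\big(8S_u+1.5H_u+461U\big)\le469\,\varepsilon U.$$

Hence $X\le2000\,\varepsilon U$. ∎

## C Proofs of Theorem 5.2 and Proposition 5.4

We work in dimension one. A *pin at $\sigma$* is the hitting cost that equals $0$ at $\sigma$ and $+\infty$ elsewhere. For Theorem 5.2, we draw the unknown $\sigma$ uniformly from $\{-1,1\}$. The value $\mathrm{AVG}^*$ is the same for both signs, so a lower bound averaged over $\sigma$ holds for at least one of them.

**The sampling term.** Let corrupted steps follow the nominal rule, so that there is no shift. After $j$ quiet steps, the final step is a pin at $\sigma$ with probability $p=1/(n+1)$, and is quiet otherwise. The least expected cost with $x_j=z$ is

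$$\frac A2z^2+\frac p2(z-\sigma)^2,\qquad A=a+(1-p)\frac m{1+m}.$$

Hence $\mathrm{AVG}^*=\frac{pA}{2(A+p)}$.

With probability $(1-p)^n\ge1/e$, the training data contains no pin. On this event, $z$ is independent of $\sigma$, and the expected cost is at least $p/2=(1+p/A)\mathrm{AVG}^*$. Otherwise it is at least $\mathrm{AVG}^*$.

Since $\frac m{1+m}=\frac1{1+\kappa+\kappa^2}\le\frac1{3\kappa}$, we have $eA\le4/\kappa$. The ratio is therefore at least

$$1+\frac p{eA}\ge1+\frac\kappa{4(n+1)}.$$

**The shift term.** Assume $\eta>0$. Let every nominal step be quiet, and let $T=j+K$ with $K=\lceil\kappa\rceil$. The first corrupted step after time $j$, if there is one, is a pin at $\sigma$. All other steps are quiet. Since $K\ge(1+\kappa)/2$, a pin occurs with probability

$$p=1-(1-\eta)^K\ge(1-1/e)\min\{1,K\eta\}\ge0.31\min\{1,(1+\kappa)\eta\}.$$

After a pin, multiplying the position by $\kappa/(1+\kappa)$ at every step costs at most $b/2$ in total, where $b=1/(1+\kappa)$. Let $r$ be the expected optimal cost after the pin, counted as zero if there is no pin. Then $r\le pb/2$.

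The learner's position before the pin is independent of $\sigma$, so its expected cost is at least $p/2+r$.

A policy that knows $\sigma$ can reach $\lambda\sigma$ at time $j$ and wait there. Its expected cost is at most $\frac A2\lambda^2+\frac p2(1-\lambda)^2+r$, where now $A=a+Km\le2.1/\kappa$. Optimizing $\lambda$ shows that the ratio is at least

$$\frac{p/2+r}{\frac{pA}{2(A+p)}+r}\ \ge\ 1+\frac p{A+b(A+p)}\ \ge\ 1+\frac{\kappa p}{5.2}\ \ge\ 1+\frac1{20}\min\Big\{\kappa,\frac\eta m\Big\}.$$

This proves Theorem 5.2. ∎

**Proof of Proposition 5.4.** Use $j$ quiet steps followed by a pin. The first context also displays a label $\ell$, uniform on $[M]$. The pin is at $\sigma_\ell$, where the table $\sigma\in\{-1,1\}^M$ is part of the unknown law. A policy that knows the table pays $\frac{a_j}{2(1+a_j)}$.

Draw the table uniformly. With probability at least $1-n/M$, the testing label does not appear in the training data. In that case the learner pays at least $1/2$ in expectation. For some table, its ratio is therefore at least $(1-n/M)(1+1/a_j)$. This tends to $1+\kappa$ as $M,j\to\infty$. ∎
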